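# Green Task Offloading When Energy Prices Predict Latency

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LAGO algorithm of Gao, Huang and Shao observes the energy prices of each fog node before offloading, but treats node speeds as unrelated to those prices. We ask what learning costs when the mean latency of each link and processor is an unknown function of its own price. For prices that are independent across links and processors, the answer depends on the direction of the dependence. If cheaper means faster, the optimal regret with $N$ fog nodes and $T$ slots is $\tilde\Theta(\sqrt{NT})$, as if the functions were constants. If cheaper means slower, it is $\tilde\Theta(T^{2/3})$ for fixed $N$. The energy budgets cause this gap: the exponent returns to $1/2$ when they do not bind, and also when the functions are convex. All upper bounds come from one algorithm, whose regret is governed by the variation of the benchmark policy's acceptance curves and needs no regularity of the latency functions.**

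## I. Introduction

In the fog computing model of [1], a user node assigns tasks to itself or to nearby fog nodes under long-term energy budgets. Before deciding, it sees the current energy per bit of each link and the current energy per cycle of each processor. We call these *prices*. Transmission and processing rates are revealed only afterwards.

LAGO learns one mean latency per link and per processor. Its analysis therefore needs these means to be unaffected by the prices [1, Eq. (12)]. Yet price and rate have common causes. A better channel makes a bit both cheaper and faster, whereas a higher clock frequency makes a cycle faster but more expensive.

Allowing for this raises three difficulties. The *first* is that the controller selects nodes by price, so its samples are biased. The *second* is that each unknown number becomes an unknown function, which cannot in general be estimated at the parametric rate. The *third* is that a budget adds a multiple of the price to the latency, which can destroy the shape of that function.

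Two bodies of work bear on the problem. The first combines Lyapunov control [2] with confidence bounds [1], [3], [4]. Learning each of $M$ price levels separately in this way gives regret $\tilde O(\sqrt{NMT})$. The second treats prices as contexts. Chatterjee and Sen [5] show that two arms with monotone rewards and a shared context have minimax regret $\tilde\Theta(T^{2/3})$. Under budgets, reductions to regression [6], [7] give $\tilde O(T^{(1+p)/(2+p)})$ for classes with metric entropy exponent $p$. This yields $T^{2/3}$ for monotone functions and $T^{3/5}$ for convex ones. These bounds allow general contexts. We improve both exponents to $1/2$, for increasing and for convex latencies, when prices are drawn independently, as in the simulations of [1].

Independence has also been exploited in semi-bandit stochastic optimization [8], where Hu and Ghuge [9] use bounded variation and decompositions into intervals. The unknowns there are the distributions of the items, whereas we must also learn the cost functions.

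Our results are as follows.

- **Problem Formulation:** We describe a policy by its *acceptance curves*, which give the expected load on each resource at each price. Their total upward variation $K$ measures the difficulty of learning.
- **Algorithm Design:** We propose *PAGO* (Price-Aware Green Offloading). It keeps LAGO's decision rule but replaces the confidence bounds with a second family of virtual queues.
- **Upper Bounds:** For arbitrary latency functions, PAGO has regret $\tilde O(\sqrt{NKT})$. Against nonincreasing acceptance curves it has regret $\tilde O(\sqrt{NT})$. Both bounds depend only logarithmically on $M$.
- **Lower Bounds:** The rate $\sqrt{NKT}$ is optimal. Moreover, one decreasing latency function and one binding budget force a loss of order $T^{2/3}$.

Sections II and III set up the problem, and Section IV describes PAGO. Section V states the bounds, Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

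## II. System Model

### A. Basic Model

Node $0$ is the user node, and nodes $1,\dots,N$ are fog nodes. Slot $t$ brings a set $\mathcal A(t)$ of at most $a_{\max}$ tasks and a set $\mathcal N(t)\ni0$ of accessible nodes. Task $i$ has $L_i(t)$ bits, needs $W_i(t)$ cycles, and is assigned to a node $I_i(t)\in\mathcal N(t)$.

There are $J=2N+1$ *resources*: $N+1$ processors and $N$ links. A task assigned to node $n$ uses the set $\mathcal J(n)$, which contains that node's processor and, if $n>0$, its link. The energy of resource $j$ is paid by node $o(j)$, which is the owner for a processor and node $0$ for a link.

Let $f_{\min}$ and $r_{\min}$ be lower bounds on the processing and transmission rates. The *load* $s_{i,j}(t)$ of task $i$ is $W_i(t)/f_{\min}$ on a processor and $L_i(t)/r_{\min}$ on a link. The total load on resource $j$ is
$$P_j(t)=\sum_{i\in\mathcal A(t)}s_{i,j}(t)\,\mathbb 1\{j\in\mathcal J(I_i(t))\}.$$
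We choose the time unit so that $\sum_jP_j(t)\le1$ under every assignment.

Resource $j$ has $M$ possible prices per unit load, $0\le x_j(1)<\dots<x_j(M)\le x_{\max}$. The number $M$ may grow with $T$. The current level $U_j(t)\in[M]$ has law $\mu_j$ and is visible whenever the corresponding node is accessible.

The *state* of a slot consists of its tasks, its accessible set and its levels. States are identically distributed, and each is independent of the past. Within a slot, the $J$ levels and the pair (tasks, accessible set) are mutually independent. None of these distributions is known.

### B. Optimization Objectives

**Task Latency:** If task $i$ uses resource $j$, it spends time $s_{i,j}(t)Y_{i,j}(t)$ there, where $Y_{i,j}(t)\in[0,1]$. As in [1], this time is observed at the end of the slot. Given the past, the state and the decisions, $Y_{i,j}(t)$ has mean $f_j(U_j(t))$. The *latency function* $f_j:[M]\to[0,1]$ is unknown. The case analyzed in [1] is that of constant $f_j$, and like that analysis we assume that deadlines are not reached. We write $D(t)$ for the total latency in slot $t$.

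**Energy Consumption:** Node $n$ consumes
$$E_n(t)=\sum_{j:\,o(j)=n}x_j(U_j(t))P_j(t)$$
and must satisfy
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[E_n(t)]\le b_n.\tag{1}$$

## III. Problem Formulation

A *stationary policy* $\pi$ maps the current state to a possibly random assignment. Let $D(\pi)$ and $\boldsymbol e(\pi)$ be its expected latency and energy vector per slot. It is *feasible* if $\boldsymbol e(\pi)\le\boldsymbol b$. As in [1], we assume that some stationary policy satisfies $\boldsymbol e(\pi)\le\boldsymbol b-\delta\boldsymbol 1$ with $\delta>0$.

Let $D^*$ be the infimum of $D(\pi)$ over feasible policies. The cumulative regret and budget violation are
$$\mathrm{Reg}(T)=\sum_{t<T}\mathbb E[D(t)]-TD^*,\qquad \mathrm{Vio}(T)=\max_n\Big[\sum_{t<T}\big(\mathbb E[E_n(t)]-b_n\big)\Big]^+.$$
We write $\mathrm{Reg}^\pi(T)$ when $D^*$ is replaced by $D(\pi)$.

The *acceptance curve* $w^\pi_j(u)\in[0,1]$ is the expected load that $\pi$ puts on resource $j$ when $U_j$ is set to $u$ and the rest of the state is drawn from its law. It is the analogue of the reduced form of an auction [10]. Writing $\langle h\rangle_j=\sum_u\mu_j(u)h(u)$, we have
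$$D(\pi)=\sum_j\langle w_j^\pi f_j\rangle_j,\qquad \sum_j\langle w^\pi_j\rangle_j\le1.\tag{2}$$
With the convention $w_j^\pi(0)=0$, the *variation* of $\pi$ is
$$K(\pi)=\sum_j\sum_{u=1}^M\big[w^\pi_j(u)-w^\pi_j(u-1)\big]^+.$$
A monotone or unimodal curve contributes at most $1$.

## IV. Algorithm Design

PAGO does not estimate the latency functions. For each resource it learns a target acceptance curve, and it uses one virtual queue per price level to steer the actual load toward that target. The design draws on the auxiliary variables of [2] and on the implementation of reduced forms through virtual values [11].

---

**Algorithm 1** Price-Aware Green Offloading (PAGO)

Initialize $Q_n=0$, $\theta_j(u)=0$, and $q_j(S)=1/(JM^2)$ for every nonempty interval $S\subseteq[M]$. In each slot $t=0,1,\dots$:

1. Observe the tasks, the accessible nodes and their prices.
2. Assign each task by (6), and update the energy queues by (7).
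3. If $t\ge J$, update $\theta_j$ and $q_j$ for every resource by (3)–(5).

---

### A. Learning with Acceptance Curves

The step size of resource $j$ at level $u$ is $\gamma_j(u)=\varepsilon/G_j(u)$. There are two modes.

- *Flat mode:* $G_j\equiv1$ and $0<\varepsilon\le1$.
- *Ranked mode:* $0<\varepsilon\le1/(J+1)$. If the level of $j$ was visible in $k$ of the first $J$ slots, and was at most $u$ in $k(u)$ of them, then $G_j(u)=(1+k(u))/(1+k)$.

In both modes $\gamma_j$ is nonincreasing, $\gamma_j\le1$, and $\gamma_j(M)=\varepsilon$.

Fix a resource and drop the subscript $j$. Let $p_t(u)$ be the load that rule (6) would place on it in slot $t$ if its level were $u$ and everything else were unchanged. This can be computed without feedback, and it is zero if the node is inaccessible. Define the target curve and the load ratio by
$$m_t(u)=\sum_{S\ni u}q_t(S),\qquad r_t(u)=\frac{p_t(u)}{m_t(u)+\gamma(u)}.\tag{3}$$
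At *every* level $u$, update
$$\theta_{t+1}(u)=\min\big\{2,\ [\theta_t(u)+\gamma(u)(r_t(u)-1)]^+\big\}.\tag{4}$$

If the resource carried no load, set $z_t=0$ and leave the weights unchanged. Otherwise, let $U_t$ be its level and $Y_t$ its observed latency per unit load, and set
$$\begin{aligned}z_t&=r_t(U_t)\big(Y_t-\theta_t(U_t)-\gamma(U_t)r_t(U_t)\big),\\ q_{t+1}(S)&=q_t(S)\exp\big(-\tfrac13\gamma(\max S)\,z_t\,\mathbb 1\{U_t\in S\}\big).\end{aligned}\tag{5}$$
The denominator in (3) follows implicit exploration [12]. The last term of $z_t$ cancels a variance, in the spirit of Exp3.P [13]. The interval-dependent rates follow multi-scale learning [14].

### B. Control and Optimization with Lyapunov Method

Given $V>0$, PAGO chooses
$$I_i(t)=\arg\min_{n\in\mathcal N(t)}\sum_{j\in\mathcal J(n)}s_{i,j}(t)\Big(Q_{o(j)}(t)\,x_j(U_j(t))+V\theta_{j,t}(U_j(t))\Big),\tag{6}$$
breaking ties by node index. The energy queues evolve as
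$$Q_n(t+1)=[Q_n(t)-b_n]^++E_n(t).\tag{7}$$
This is LAGO's control rule with $\theta$ in place of its latency estimates. One slot takes $O(N(M^2+a_{\max}M))$ operations.

## V. Theoretical Analysis

Norms are Euclidean unless marked otherwise. Put
$$B=\tfrac12(x_{\max}^2+\|\boldsymbol b\|^2),\qquad\Lambda=\log(6JM^2),\qquad H=1+\log(J+1).$$

### A. Energy Consumption Bound

**Theorem 1.** *In either mode and for every $T$, PAGO satisfies*
$$\mathrm{Vio}(T)\le\mathbb E\|\boldsymbol Q(T)\|\le\frac{B+2V}{\delta}+\sqrt{2BT}.$$
*In particular, the constraints (1) hold.*

### B. Regret Bound

**Theorem 2.** *Let the latency functions be arbitrary.*

*(i) Given $K\ge1$, use flat mode with $\varepsilon=\min\{1,\sqrt{K\Lambda/(JT)}\}$. For every feasible $\pi$ with $K(\pi)\le K$,*
$$\mathrm{Reg}^\pi(T)\le BT/V+45\sqrt{JK\Lambda T}.$$

*(ii) Use ranked mode with $\varepsilon=\min\{1/(J+1),\sqrt{\Lambda/(JHT)}\}$. For every feasible $\pi$ whose acceptance curves are all nonincreasing,*
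$$\mathrm{Reg}^\pi(T)\le BT/V+45\sqrt{JH\Lambda T}.$$

The next theorem compares PAGO with all feasible stationary policies.

**Theorem 3.** *Let $V=\sqrt{BT}$. With the mode and $K$ chosen for the class in question, PAGO's regret is at most $\sqrt{BT}$ plus the following.*

*(a) $45\sqrt{JH\Lambda T}$, if every $f_j$ is nondecreasing.*

*(b) $45J\sqrt{2\Lambda T}$, if each $f_j$ is nondecreasing, convex or concave as a function of the price.*

*(c) $O((J^2\Lambda)^{1/3}T^{2/3})$, if each $f_j$ is monotone in either direction.*

*(d) $45J\sqrt{\Lambda T}$, if each $f_j$ is monotone and the budgets do not bind. By this we mean that it is feasible to send every task to the accessible node of least mean latency, breaking ties by index.*

*Remark 1:* For bounded prices and budgets, $B=O(N)$, so (a) is $\tilde O(\sqrt{NT})$. Constant functions already require $\Omega(\sqrt{NT})$ when $T\ge N$ [13]. Learning increasing functions therefore costs only logarithmic factors more than learning constants. Independence of the prices cannot be dropped: with a shared level, the same class has regret of order $T^{2/3}$ [5].

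### C. Lower Bounds

Both bounds hold for every online algorithm, even one that knows the distribution of the state.

**Theorem 4.** *For every $T\ge2$ there is a system with one fog node and $M=\lceil T^{1/3}\rceil$ in which every algorithm has*
$$\mathrm{Reg}(T)+\mathrm{Vio}(T)\ge T^{2/3}/2048$$
*for some nonincreasing latency functions.*

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For $N\ge8$ and $11\le K\le T/N$, there is a system in which every algorithm has $\mathrm{Reg}(T)\ge c\sqrt{NKT}$ for some latency functions that admit an optimal policy of variation at most $K$.*

*Remark 2:* For fixed $N$, $\delta$ and $B$, and $M$ polynomial in $T$ with $M\ge T^{1/3}$, the minimax value of $\mathrm{Reg}+\mathrm{Vio}$ is thus determined up to logarithms:

| Latency as a function of price | Budgets do not bind | Budgets may bind |
|---|---|---|
| Nondecreasing | $T^{1/2}$ | $T^{1/2}$ |
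| Nonincreasing | $T^{1/2}$ | $T^{2/3}$ |
| Convex | $T^{1/2}$ | $T^{1/2}$ |

The reason is that a budget with multiplier $\lambda\ge0$ replaces $f$ by $f+\lambda x$. This preserves increasing and convex shapes. For decreasing $f$, however, it can cancel the trend and leave only oscillations.

## VI. Examples

### A. LAGO and Its Variants

Take one fog node that is always accessible. Each slot has one task, with unit processing load and no transmission load. Let the budgets be at least $x_{\max}$. Local latency is $1/2$. The fog processor has two equally likely prices, with latency $1/4$ at the lower price and $3/4$ at the higher. Then $D^*=3/8$.

After a slot of local processing, $Q_1=0$. LAGO's next decision is then independent of the fog price and incurs expected regret $1/8$. If the expected number of local slots is at least $T/4$, the regret is therefore at least $(T/4-1)/8$. Otherwise, at least $T/4$ expensive slots are offloaded in expectation, and each costs $1/4$.

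Hence $\mathrm{Reg}(T)\ge T/32-1/8$ for every $V$. This holds for all the learning methods tried in [1], because their estimates ignore the current price.

### B. Channels and Clock Frequencies

Suppose that link latency increases with the energy per bit. Suppose also that processor latency is a convex decreasing function of the energy per cycle $\kappa$. The usual law $\kappa\propto F^2$ is one example, since it gives $1/F\propto\kappa^{-1/2}$. Theorem 3(b) covers this mixed system. It gives regret $O(N\sqrt{T\log(2NM)})$ without a parametric model of either relation.

## VII. Conclusion

Dependence between price and latency can give LAGO linear regret. Its unavoidable cost is governed by how often a good policy's acceptance curves rise and fall. This gives exponent $1/2$ for increasing or convex latencies, and exponent $2/3$ for decreasing latencies under binding budgets. We have not determined the optimal dependence on $N$ in Theorem 3(b)–(d).

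## Appendix A: Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the slots before $t$. Since $\|\boldsymbol E(t)\|\le x_{\max}$, (7) gives
$$\|\boldsymbol Q(t+1)\|^2\le\|\boldsymbol Q(t)\|^2+2B+2\boldsymbol Q(t)\cdot(\boldsymbol E(t)-\boldsymbol b).$$
Rule (6) minimizes $\boldsymbol Q(t)\cdot\boldsymbol E(t)+V\sum_jP_j(t)\theta_{j,t}(U_j(t))$ over all assignments. Also $P_j(t)=p_{j,t}(U_j(t))$, and $U_j(t)$ is independent of $p_{j,t}$ and the past. Comparing with any stationary policy $\pi$ yields
$$\tfrac12\mathbb E_t\big[\|\boldsymbol Q(t+1)\|^2-\|\boldsymbol Q(t)\|^2\big]+V\sum_j\mathbb E_t\langle(p_{j,t}-w_j^\pi)\theta_{j,t}\rangle_j\le B+\boldsymbol Q(t)\cdot(\boldsymbol e(\pi)-\boldsymbol b).\tag{8}$$

Take the policy with slack $\delta$. By (2) and $0\le\theta\le2$, the first term of (8) is at most $B+2V-\delta\|\boldsymbol Q(t)\|$. Put $\Gamma=(B+2V)/\delta$ and $\Delta_t=\|\boldsymbol Q(t+1)\|-\|\boldsymbol Q(t)\|$. Jensen's inequality gives $\mathbb E_t\Delta_t\le0$ whenever $\|\boldsymbol Q(t)\|\ge\Gamma$. By (7), we always have $\Delta_t^2\le2B$.

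The function $h(y)=([y-\Gamma]^+)^2$ satisfies $h(y+\Delta)\le h(y)+2[y-\Gamma]^+\Delta+\Delta^2$. Hence $\mathbb E\,h(\|\boldsymbol Q(T)\|)\le2BT$, and so $\mathbb E\|\boldsymbol Q(T)\|\le\Gamma+\sqrt{2BT}$. Finally, (7) implies $\sum_{t<T}(E_n(t)-b_n)\le Q_n(T)$. ∎

## Appendix B: Proof of Theorem 2

### A. Reduction to Single Resources

For feasible $\pi$, the right side of (8) is at most $B$. Sum over $t$ and use $\mathbb E[D(t)]=\sum_j\mathbb E\langle p_{j,t}f_j\rangle_j$. This gives
$$\mathrm{Reg}^\pi(T)\le\frac{BT}V+J+\sum_j\mathbb E[C_j],\qquad C_j=\sum_{t=J}^{T-1}\big\langle(p_{j,t}-w_j^\pi)(f_j-\theta_{j,t})\big\rangle_j.\tag{9}$$
The term $J$ covers the first $J$ slots, in which $\theta=0$.

### B. Upper Bound of $C_j$

Fix a resource and drop its subscript. Condition on the first $J$ slots, so that $G$ is fixed. Sums over $t$ run from $J$ to $T-1$.

**Lemma 1.** *Suppose $w=\sum_S\beta_S\mathbb 1_S\le1$, where the $S$ are intervals and $\beta_S\ge0$. Then*
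$$\mathbb E[C]\le\frac1\varepsilon\Big(3\Lambda\sum_S\beta_SG(\max S)+\frac3J+2\langle w\rangle\Big)+13\varepsilon T\Big\langle\frac1G\Big\rangle+25\Lambda\Big(1+\log\frac1{G(1)}\Big).$$

*Proof.* We compare the target with the enlarged curve $a=w+5\gamma\le6$. Setting $\gamma(M+1)=0$, we have $\gamma=\sum_v(\gamma(v)-\gamma(v+1))\mathbb 1_{[1,v]}$. Adding five times this decomposition to that of $w$ gives $a=\sum_S\alpha_S\mathbb 1_S$ with $0\le\alpha_S\le6$. From (3),
$$m_tr_t+\gamma r_t=p_t\le1.\tag{10}$$

*Step 1: the weights.* Let $c_S=\gamma(\max S)/3$ and
$$\Phi_t=\sum_S\frac1{c_S}\Big(\alpha_S\log\frac{\alpha_S}{q_t(S)}-\alpha_S+q_t(S)\Big)\ge0.$$
By (10), $|z_t|\le3r_t(U_t)$. If $S\ni U_t$, then $c_S\le\gamma(U_t)/3$, and thus $|c_Sz_t|\le1$. Apply $e^{-y}\le1-y+y^2$, valid for $|y|\le1$. With all curves evaluated at $U_t$,
$$\Phi_{t+1}-\Phi_t\le(a-m_t)z_t+\tfrac13\gamma m_tz_t^2\le(a-m_t)z_t+3\gamma r_t.$$

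The curves $m_t,r_t,\theta_t$ are determined by the past and the rest of the current state, so $U_t$ is independent of them. Given the past and the whole state, $z_t$ has mean $r_t(f-\theta_t-\gamma r_t)$, evaluated at $U_t$. Taking expectations and summing,
$$\mathbb E\sum_t\big\langle(m_t-a)r_t(f-\theta_t-\gamma r_t)-3\gamma r_t\big\rangle\le\Phi_J.$$
By (10) and $f-\theta_t\le1$,
$$m_tr_t(f-\theta_t-\gamma r_t)\ge p_t(f-\theta_t)-2\gamma r_t.$$
Therefore
$$\mathbb E\sum_t\big\langle(p_t-ar_t)(f-\theta_t)+a\gamma r_t^2-5\gamma r_t\big\rangle\le\Phi_J.\tag{11}$$

*Step 2: the level queues.* Fix a level and let $h=f+5\gamma/a\in[0,2]$. Update (4) is a projected gradient step [15], so
$$(\theta_{t+1}-h)^2\le(\theta_t-h)^2-2\gamma(r_t-1)(h-\theta_t)+\gamma^2(r_t^2+1).$$
Sum over $t$, use $\theta_J=0$, and multiply by $a/(2\gamma)$:
$$\sum_t\big[(ar_t-a)(f-\theta_t)+5\gamma r_t-5\gamma\big]\le\frac{2a}\gamma+\frac{a\gamma}2\sum_t(r_t^2+1).\tag{12}$$

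*Step 3: cancellation.* Average (12) over levels, take expectations, and add (11). The terms linear in $r_t$ cancel. The quadratic term in (11) dominates the one in (12). Since $a\le6$,
$$\mathbb E\sum_t\langle(p_t-a)(f-\theta_t)\rangle\le\Phi_J+2\langle a/\gamma\rangle+8T\langle\gamma\rangle.$$
Now $(a-w)(f-\theta_t)\le5\gamma$ and $\gamma\ge\varepsilon$, so
$$\mathbb E[C]\le\Phi_J+2\langle w\rangle/\varepsilon+10+13T\langle\gamma\rangle.$$

It remains to bound $\Phi_J\le\sum_S(\Lambda\alpha_S+q_J(S))/c_S$. The initial weights contribute at most $3/(J\varepsilon)$. The coefficients $\beta_S$ contribute $(3\Lambda/\varepsilon)\sum_S\beta_SG(\max S)$. The decomposition of $5\gamma$ contributes
$$15\Lambda\sum_{v=1}^M\frac{\gamma(v)-\gamma(v+1)}{\gamma(v)}\le15\Lambda\Big(1+\log\frac{\gamma(1)}{\gamma(M)}\Big).$$
Since $\gamma(1)/\gamma(M)=1/G(1)$ and $\Lambda\ge2$, the lemma follows. ∎

### C. Flat Mode

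If $T<J\Lambda$ or $JT<K\Lambda$, the claimed bound exceeds $T$ and is trivial. Assume otherwise.

For a curve $w$, let $\beta_S$ be the measure of the set of $y>0$ for which $S$ is a maximal interval of $\{w>y\}$. Then $w=\sum_S\beta_S\mathbb 1_S$. Counting left endpoints shows that $\sum_S\beta_S=\sum_u[w(u)-w(u-1)]^+$. By (2), (9) and Lemma 1,
$$\mathrm{Reg}^\pi(T)-\frac{BT}V\le\frac{3\Lambda K+5}\varepsilon+13\varepsilon JT+26J\Lambda\le45\sqrt{JK\Lambda T}.$$

### D. Ranked Mode

The bound is trivial if $T<4JH\Lambda$. Otherwise $\varepsilon=\sqrt{\Lambda/(JHT)}$.

Fix a resource. Let $\nu$ be the probability that its node is accessible, and let $F$ be the distribution function of its level. The number $k$ of initial observations is binomial with parameters $J$ and $\nu$. Given $k$, the observations are independent with law $\mu$.

A nonincreasing curve has the form $w=\sum_v\beta_v\mathbb 1_{[1,v]}$, with $\sum_v\beta_v=w(1)\le\nu$ and $\sum_v\beta_vF(v)=\langle w\rangle$. We have $\mathbb E\,G(v)\le F(v)+\mathbb E[1/(k+1)]$ and $\nu\,\mathbb E[1/(k+1)]\le1/(J+1)$. Hence
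$$\mathbb E\sum_v\beta_vG(v)\le\langle w\rangle+1/J.$$

Next draw a fresh level $U\sim\mu$, and rank it together with the $k$ observations, breaking ties at random. Given $k$, its rank is uniform on $[k+1]$ and is at most $(k+1)G(U)$. Thus
$$\mathbb E\langle1/G\rangle\le\sum_{i=1}^{J+1}\frac1i\le H.$$
Averaging Lemma 1 over the first $J$ slots and applying (2) and (9) gives
$$\mathrm{Reg}^\pi(T)-\frac{BT}V\le\frac{6\Lambda+5}\varepsilon+13\varepsilon JHT+26JH\Lambda\le45\sqrt{JH\Lambda T}.\qquad∎$$

## Appendix C: Proof of Theorem 3

**Lemma 2.** *For every $\tau>0$ there are $\boldsymbol\lambda\ge0$ and a feasible policy $\pi$ with $D(\pi)\le D^*+\tau a_{\max}\log(N+1)$, such that each $w_j^\pi(u)$ is a nonincreasing function of*
$$g_j(u)=f_j(u)+\lambda_{o(j)}x_j(u).$$

*Proof.* For $\boldsymbol\lambda\ge0$, let $v_{i,n}=\sum_{j\in\mathcal J(n)}s_{i,j}g_j(U_j)$. Let $\pi_{\boldsymbol\lambda}$ assign task $i$ to accessible node $n$ with probability proportional to $e^{-v_{i,n}/\tau}$. Define
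$$d(\boldsymbol\lambda)=-\tau\,\mathbb E\sum_i\log\sum_{n\text{ accessible}}e^{-v_{i,n}/\tau}-\boldsymbol\lambda\cdot\boldsymbol b.$$
Every stationary policy satisfies $d(\boldsymbol\lambda)\le D(\pi)+\boldsymbol\lambda\cdot(\boldsymbol e(\pi)-\boldsymbol b)$. Hence $d\le D^*$ and $d(\boldsymbol\lambda)\le1-\delta\|\boldsymbol\lambda\|_1$, so $d$ attains its maximum over $\boldsymbol\lambda\ge0$.

The gradient of $d$ is $\boldsymbol e(\pi_{\boldsymbol\lambda})-\boldsymbol b$. At a maximizer, therefore, $\pi_{\boldsymbol\lambda}$ is feasible and $\boldsymbol\lambda\cdot(\boldsymbol e(\pi_{\boldsymbol\lambda})-\boldsymbol b)=0$. It follows that $D(\pi_{\boldsymbol\lambda})-d(\boldsymbol\lambda)$ is $\tau$ times the expected total entropy of the task assignments. This entropy is at most $a_{\max}\log(N+1)$.

Finally, $U_j$ affects only the scores of the one node that uses $j$, and it does so through $s_{i,j}g_j(U_j)$. For each value of the remaining state, the expected load on $j$ is thus a nonincreasing function of $g_j(U_j)$. The law of the remaining state does not depend on $U_j$, so averaging preserves this property. ∎

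By Lemma 2, every superlevel set of $w_j^\pi$ is a sublevel set of $g_j$. If these sets always consist of at most $\ell$ intervals, the decomposition in Appendix B-C gives $K(\pi)\le\ell J$. In (a)–(c), we apply Theorem 2 and let $\tau\to0$.

(a) Each $g_j$ is nondecreasing, so each $w_j^\pi$ is nonincreasing. Use Theorem 2(ii).

(b) Each $g_j$ is nondecreasing, convex or concave in the price. Its sublevel sets consist of at most two intervals. Use Theorem 2(i) with $K=2J$.

(c) Assume $T\ge J^2\Lambda$, since otherwise the bound is trivial. Let $k=\lceil(T/(J^2\Lambda))^{1/3}\rceil$ and $\tilde f_j=\lfloor kf_j\rfloor/k$. The levels split into at most $k+1$ intervals on which $\tilde f_j$ is constant, and $\tilde f_j+\lambda_{o(j)}x_j$ is nondecreasing on each. Lemma 2, applied to $\tilde f$, gives a feasible policy of variation at most $J(k+1)$. By (2), its true latency is at most $D^*+1/k+\tau a_{\max}\log(N+1)$. Theorem 2(i) now gives
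$$\mathrm{Reg}(T)\le\sqrt{BT}+T/k+45J\sqrt{(k+1)\Lambda T},$$
which is the stated bound.

(d) The fastest-node policy is optimal. Its curve $w_j(u)$ is a nonincreasing function of $f_j(u)$, and hence is monotone in $u$. Use Theorem 2(i) with $K=J$. ∎

## Appendix D: Proofs of Theorems 4 and 5

We use the standard method of perturbing one context at a time, as in [16]. All nodes are always accessible. Each slot has one task, with unit processing load and no transmission load. The levels of the fog processors are uniform on $[M]$, where $M\le T$, and latencies are Bernoulli. (Replacing $Y$ by $(1+Y)/2$ would keep all rates finite and only halve the bounds.)

**Lemma 3.** *Suppose that two instances, with expectations $\mathbb E$ and $\mathbb E'$, differ only in the mean latency of one fog processor at one level. Let the two means lie in $[1/8,7/8]$ and differ by $\Delta>0$. If $Z$ counts the uses of that processor at that level, then*
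$$|\mathbb E'Z-\mathbb EZ|\le4\Delta\,(T/M)\sqrt{\mathbb EZ}.$$

*Proof.* Condition on the sequence $\omega$ of states, which has the same law in both instances. Let $A\ge Z$ count the occurrences of the level. By the chain rule, the divergence between the two laws of the history is at most $\frac{64}7\Delta^2\,\mathbb E[Z\mid\omega]$. Pinsker's inequality bounds the difference of the conditional means by $A\Delta\sqrt{\frac{32}7\mathbb E[Z\mid\omega]}$. Apply Cauchy–Schwarz and $\mathbb EA^2\le2(T/M)^2$. ∎

### A. Proof of Theorem 4

Let the local mean latency be $3/4$, and let $b_0>x_{\max}$. For the fog processor, set $x(u)=u/M$ and $b_1=b=\langle x\rangle/2$. Local processing is then strictly feasible. For $\sigma\in\{\pm1\}^M$ and $\zeta=1/(64M)$, let
$$f_\sigma(u)=\tfrac34-\tfrac12x(u)+\zeta\sigma_u.$$
Every $f_\sigma$ is decreasing and takes values in $[1/8,7/8]$. We average over uniform $\sigma$.

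*The benchmark.* Put $c_\sigma=\langle\sigma x\rangle/\langle x\rangle\in[-1,1]$, and offload at level $u$ with probability $w(u)=\frac12+\frac14(c_\sigma-\sigma_u)$. Then $\langle xw\rangle=b$, so this policy is feasible. Its latency is $\frac34-\frac b2+\zeta\langle\sigma w\rangle$. The average of $\langle\sigma w\rangle$ over $\sigma$ is $\frac1{4M}-\frac14\le-\frac18$. Thus the average of $D^*$ is at most $\frac34-\frac b2-\frac\zeta8$.

*The algorithm.* Let $Z_u$ count the offloads at level $u$. Since $\sum_ux(u)\mathbb E_\sigma Z_u\le bT+\mathrm{Vio}(T)$,
$$\sum_{t<T}\mathbb E_\sigma D(t)+\tfrac12\mathrm{Vio}(T)\ge T\big(\tfrac34-\tfrac b2\big)+\zeta\sum_u\sigma_u\mathbb E_\sigma Z_u.$$
For each $u$, pair the sign vectors that differ only at $u$. Apply Lemma 3 with $\Delta=2\zeta$ and $\mathbb E_\sigma Z_u\le T/M$. Since $T\le M^3$, the average of the last sum is at least $-4\zeta T\sqrt{T/M}\ge-T/16$.

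The average of $\mathrm{Reg}(T)+\frac12\mathrm{Vio}(T)$ is therefore at least $\zeta T/16=T/(1024M)$. As $M\le2T^{1/3}$, some $\sigma$ attains the claimed bound. ∎

### B. Proof of Theorem 5

Let all budgets exceed $x_{\max}$. Put $M=\lfloor K/11\rfloor$ and $\zeta=\sqrt{NM/T}/50$. Declare each pair $(n,u)$ of a fog processor and a level *good* independently with probability $1/N$. Good pairs have mean latency $\frac12-\zeta$. All other pairs, and local processing, have mean latency $\frac12$. Expectations below include this random choice.

An optimal policy chooses the first node whose current level is good, and processes locally if there is none. If there are $X$ good pairs, its variation is at most $X+1$. Moreover, $\mathbb EX=M$ and
$$\mathbb ED^*=\tfrac12-\zeta\big(1-(1-1/N)^N\big)\le\tfrac12-0.63\,\zeta.$$

Let $Z_{n,u}$ count the algorithm's uses of $(n,u)$, and put $y_{n,u}=\mathbb E[Z_{n,u}\mid(n,u)\text{ is not good}]$. Then $\sum y_{n,u}\le T/(1-1/N)\le8T/7$. By Lemma 3, Jensen's inequality and Cauchy–Schwarz, the expected number of uses of good pairs is at most
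$$\frac1N\sum_{n,u}\Big(y_{n,u}+\frac{4\zeta T}M\sqrt{y_{n,u}}\Big)\le\frac T7+4\zeta T\sqrt{\frac{8T}{7NM}}<\frac T4.$$
Hence the average regret is at least $0.38\,\zeta T$.

No instance has regret above $\zeta T$, and $\Pr\{X>10M\}\le1/10$. Some instance with $X\le10M$ therefore has regret at least $0.28\,\zeta T$. Its optimal policy has variation at most $11M\le K$. Since $M\ge K/22$, this regret is at least $c\sqrt{NKT}$ for an absolute constant $c>0$. ∎
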